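# Active Localization of Generic Linear Systems with Stable Modes: A Sharp Single-Bit Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuceel, Liberzon and Mitra showed that instability can help an agent recover its initial state from a single-bit proximity sensor attached to an unknown landmark. We ask what happens when the dynamics have stable modes. Consider a fully actuated, stable linear system in $\mathbb R^n$ whose matrix $A$ is nonresonant, as almost every matrix is. Let $\lambda_{\min}$ be its smallest eigenvalue modulus. If $|\det A|<2\lambda_{\min}^{n+1}$, the initial state can be recovered from any bounded priors, and the infimum of the attainable contraction factors is $(|\det A|/2)^{1/(n+1)}/\lambda_{\min}$. If $|\det A|>2\lambda_{\min}^{n+1}$, every control strategy fails at almost every state–landmark pair, although any two such pairs are distinguishable. The same threshold holds for mixed stable and unstable modes when the priors are small. For stable nonresonant systems with controllability index $\bar n$, replacing $2$ by $2^{1/\bar n}$ gives the threshold for recovery from all bounded priors. The case of equality is settled only for positive scalar systems.

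## 1 Introduction

An agent with a very coarse sensor must move in order to learn where it is. Two questions then arise. The first is whether any two candidate states can be told apart by some motion. The second is whether a single motion, chosen online, can separate the true state from all the others.

The use of feedback to extract information from a fixed quantizer goes back at least to Delchamps [3]. Data-rate theorems [4, 5], and their recent versions for fixed sensors [6], charge one bit for each doubling of unstable volume and nothing for stable modes. Estimation entropy [7] gives the cost of tracking the current state at a prescribed exponential rate with a freely designed encoder. Casini, Garulli and Vicino [8] design adaptive thresholds that keep a set-membership estimate bounded. In all of these works the sensor is known.

Here the sensor depends on an unknown landmark $m$. The agent obeys $x_{k+1}=Ax_k+Bu_k$, observes only whether $\|x_k-m\|\le r$, and must determine $x_0$. Liberzon and Mitra [2] answered the first question for such models by characterizing indistinguishable state–landmark pairs. Yuceel, Liberzon and Mitra [1] took up the second when every eigenvalue of $A$ is unstable. They recover $x_0$ exponentially fast under a smallness condition on $A-I$ and the landmark prior. Their mechanism is that trajectories from wrong initial states diverge from the true one. To our knowledge, no corresponding result is available when $A$ has a stable mode.

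We show that stable modes have an exact price. Suppose that $A$ is nonresonant (Definition 2.1), that $\lambda_{\min}<1$, and that the system is fully actuated. If $A$ also has unstable modes, suppose that the priors are small. Then localization is possible when

$$\log_2\frac1{\lambda_{\min}}+\sum_{i=1}^n\log_2\frac{|\lambda_i|}{\lambda_{\min}}<1, \tag{1}$$

and impossible when the left side exceeds $1$. Informally, the trace of the fastest mode fades like $\lambda_{\min}^k$. To see it, the agent must locate the sensing boundary to that precision, which costs the first term. It must also cancel every other mode to that precision, which costs the sum.

Our first contribution is an algorithm that reaches this threshold. It probes near one boundary point and refines only one scalar function of the landmark. It uses volume cuts on a convex set that is kept from becoming thin. That idea is close to the contextual search method of Lobel, Paes Leme and Vladu [9], and our exponential rescaling is the one used in estimation entropy [7].

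Our main contribution is the converse. One might hope to avoid the sum in (1) by probing where the boundary is insensitive to the slower modes. This works for a box aligned with the eigenvectors. For a ball, we prove that curvature removes the advantage. In particular, the accuracy limit given by indistinguishability [2] is not attainable in general.

Section 2 collects the tools and Section 3 states the problem. Section 4 gives the estimator. Section 5 bounds how fast any strategy can approach the sensing boundary. Section 6 combines the two and treats underactuated systems. Section 7 gives examples, which also show that neither the round sensor nor nonresonance can simply be dropped.

## 2 Preliminaries

*Notation.* Norms are Euclidean, $\mathcal B(x,\rho)$ is a closed ball, $\oplus$ is the Minkowski sum, and logarithms have base $2$. Volume and "almost every" refer to Lebesgue measure. The letters $C,c$ denote positive constants that may change from line to line. A matrix is *stable* if all its eigenvalues have modulus less than $1$. Transposes of complex vectors involve no conjugation.

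### 2.1 Nonresonant Matrices

**Definition 2.1.** Let $A$ be a real invertible matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, listed with multiplicity. Put $\lambda_I=\prod_{i\in I}\lambda_i$, with $\lambda_\emptyset=1$. We call $A$ *nonresonant* if $\lambda_I/\lambda_J$ is not a root of unity for any distinct $I,J\subseteq\{1,\dots,n\}$.

The eigenvalues of such a matrix are distinct and differ from $1$, and its positive powers are again nonresonant. We fix unit eigenvectors $v_1,\dots,v_n$ that form a set closed under complex conjugation.

**Proposition 2.2.** *Almost every real $n\times n$ matrix is nonresonant.*

*Proof.* See Appendix A.1. ∎

The next statement is the source of the exponent $n+1$ in the converse.

**Proposition 2.3.** *Let $A$ be nonresonant, $L=2^n$ and $\kappa\in(0,1]$. Let $P_{ji}\in\mathbb C$ satisfy $\kappa\le|P_{ji}|\le1$ for $0\le j<L$ and $1\le i\le n$. Then there are $\mu_i\in\{1,\lambda_i\}$, $2\le i\le n$, such that the $L\times(n+1)$ matrix with rows*

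$$\bigl(P_{j1},\ \lambda_1^jP_{j1},\ \mu_2^jP_{j2},\ \dots,\ \mu_n^jP_{jn}\bigr)$$

*has a minor of order $n+1$ and modulus at least $c\kappa^{N_0}$. Here $c$ depends only on $A$, and $N_0$ only on $n$.*

*Proof.* See Appendix A.2. ∎

### 2.2 Classical Tools

We use four published results.

- **Szemerédi's theorem [10].** For $\gamma>0$ and $\ell\in\mathbb N$ there is $H=H(\gamma,\ell)$ such that any set of at least $\gamma H$ out of $H$ consecutive integers contains an $\ell$-term arithmetic progression.
- **Rado's theorem [11].** Finitely many finite sets of vectors have linearly independent representatives if and only if, for each $\ell$, any $\ell$ of the sets span dimension at least $\ell$.
- **Effective Nullstellensatz [12].** If a complex polynomial $f$ vanishes at all common zeros of $f_1,\dots,f_k$, then some power $f^e$ lies in the ideal they generate. The exponent $e$ is bounded in terms of the degrees and the number of variables alone.
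- **Bézout's bound.** A system of $\ell$ equations of degree at most $2$ in $\ell$ unknowns has at most $2^\ell$ solutions with nonsingular Jacobian.

## 3 Problem Formulation

We use the model of [1], with lengths scaled so that $r=1$:

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=\begin{cases}1,&\|x_k-m\|\le1,\\0,&\text{otherwise.}\end{cases}$$

The pair $(A,B)$ is controllable. Its index $\bar n$ is the least $j$ such that $\mathcal R_j=\operatorname{range}[B,AB,\dots,A^{j-1}B]$ equals $\mathbb R^n$. Full actuation means $\bar n=1$.

The *configuration* $(x_0,m)$ lies in $X_0\times M$, where the priors $X_0$ and $M$ are known compact convex sets with nonempty interior. A *strategy* assigns an input $u_k$ to each string $(y_0,\dots,y_k)$. Thus

$$x_k=A^kx_0+w_k, \tag{2}$$

where $w_k$ is determined by the *history* $(y_0,\dots,y_{k-1})$.

Let $\hat X_0[k]$ consist of the points of $X_0$ that, together with some landmark in $M$, produce the observed $y_0,\dots,y_k$. Every set estimate guaranteed to contain $x_0$ contains $\hat X_0[k]$. The goal is $\operatorname{diam}\hat X_0[k]\to0$.

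We do not assume $y_0=1$, as [1] does. Our positive results hold for every configuration and our negative results for almost every configuration, so both survive that restriction.

Indistinguishability is no obstacle in this setting.

**Proposition 3.1.** *If $A$ and $A-I$ are invertible, then any two distinct configurations give different measurements under some input sequence.*

*Proof.* See Appendix A.3. ∎

The answer to the localization problem is governed by

$$\sigma=\bigl(2^{-1/\bar n}|\det A|\bigr)^{1/(n+1)},\qquad a_*=\frac{\sigma}{\lambda_{\min}}. \tag{3}$$

For $\bar n=1$, the inequality $a_*<1$ is exactly (1).

**Theorem (Preview of Theorem 6.1).** *Let $A$ be stable and nonresonant, and let $\bar n=1$. If $a_*<1$, every contraction factor above $a_*$ is attainable and none below it is. If $a_*>1$, every strategy fails at almost every configuration.*

## 4 State Estimation near One Boundary Point

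We first treat an auxiliary system $\zeta_{j+1}=G\zeta_j$ in $\mathbb R^d$, with $\|\zeta_0\|\le2$. Its output $h^\top\zeta_j$ is compared with a threshold $t_j$ of our choice, and the comparison may be slightly wrong. We call the resulting bit $y$ *admissible* if $y=1$ implies $h^\top\zeta_j\le t_j+1$, and $y=0$ implies $h^\top\zeta_j\ge t_j-1$.

> **Algorithm 1: Bisect$(G,h)$**
>
> Set $K_0=\mathcal B(0,3)$. For $j=0,1,\dots$:
> 1. Choose $t_j$ so that the hyperplane $h^\top\zeta=t_j$ halves the volume of $K_j$. Choose a point $\hat\zeta_j\in K_j$ on this hyperplane.
> 2. Receive a bit $y$.
> 3. If $y=1$, set $K_{j+1}=G\bigl(K_j\cap\{h^\top\zeta\le t_j+2\}\bigr)$. Otherwise set $K_{j+1}=G\bigl(K_j\cap\{h^\top\zeta\ge t_j-2\}\bigr)$.

**Lemma 4.1 (Bounded uncertainty).** *Suppose all eigenvalues of $G$ have modulus greater than $1$, that $|\det G|<2$, and that $(h^\top,G^q)$ is observable for every $q\ge1$. Then there is $D=D(G,h)$ with the following property. If the bits at steps $0,\dots,j-1$ are admissible, then $\zeta_j\in K_j$ and $\operatorname{diam}K_j\le D$.*

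*Proof.* We show that $K_j$ contains a ball of fixed radius and has bounded volume.

Choose $\rho>0$ with $\rho\max(1,\|h\|)\sup_{i\ge0}\|G^{-i}\|\le1$. If $\|\chi\|\le\rho$, the trajectory $\zeta_i+G^{i-j}\chi$, $0\le i\le j$, starts in $K_0$ and survives every cut. Hence $\mathcal B(\zeta_j,\rho)\subseteq K_j$. The cone from a farthest point of $K_j$ over a central section of this ball gives $\operatorname{diam}K_j\le C\operatorname{vol}K_j$.

Let $W_j$ be the length of the interval $h^\top K_j$. Any section of $K_j$ orthogonal to $h$ is the base of two cones in $K_j$ that reach the two extremes of $h^\top\zeta$. So for $\zeta$ uniform on $K_j$, the density of $h^\top\zeta$ is at most $d/W_j$. Therefore

$$\operatorname{vol}K_{j+1}\le|\det G|\,\min\Bigl\{1,\ \frac12+\frac{2d}{W_j}\Bigr\}\operatorname{vol}K_j. \tag{4}$$

Choose $W$ large and $\gamma>0$ small so that $|\det G|(\frac12+\frac{2d}W)^{1-\gamma}\le1$, and put $H=H(\gamma,d)$. Consider a block of steps $j,\dots,j+H-1$, and call step $i$ *narrow* if $W_i\le W$.

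If fewer than $\gamma H$ steps of the block are narrow, (4) gives $\operatorname{vol}K_{j+H}\le\operatorname{vol}K_j$.

Otherwise the narrow steps contain a progression $i+\ell q$, $0\le\ell<d$. Since $G^{-1}K_{i'+1}\subseteq K_{i'}$ for all $i'$, each of the $d$ functionals $h^\top G^{i+\ell q-j-H}$ varies by at most $W$ on $K_{j+H}$. These functionals are independent by observability. Only finitely many such families can occur, so $\operatorname{vol}K_{j+H}\le C$.

The volume is thus bounded at multiples of $H$, and within a block it grows by at most a factor $2^H$. ∎

We now produce admissible bits with the proximity sensor. Fix $\bar x_0\in X_0$, and let $\bar x_k$ be the *nominal state* obtained from $\bar x_0$ under the applied inputs. Then

$$x_k=\bar x_k+A^k\xi,\qquad \xi=x_0-\bar x_0.$$

The agent knows $\bar x_k$ and can move it to any point in $\bar n$ steps.

**Lemma 4.2 (Local estimation).** *Let $A$ be nonresonant, $\lambda_{\min}<1$ and $a_*<a<1$. There is $\varepsilon=\varepsilon(A,\bar n,a)\in(0,1)$ with the following property. Suppose that, for some fixed $k_0\ge\bar n$ and for every configuration,*

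- *$\|A^{k_0}\xi\|\le\varepsilon$, and*
- *by time $k_0-\bar n$ the agent knows a point $\hat m$ with $\|m-\hat m\|\le\varepsilon$.*

*Then the strategy can be continued so that $\operatorname{diam}\hat X_0[k]\le Ca^k$ for all $k$ and all configurations.*

*Proof.* Choose a real unit vector $p$ with $p^\top v_i\ne0$ for all $i$, and set

$$s=(a\lambda_{\min})^{\bar n},\qquad G=\frac1s\begin{pmatrix}A^{\bar n}&0\\0&1\end{pmatrix},\qquad h=\begin{pmatrix}p\\-1\end{pmatrix}.$$

Since $a<1$ and $\lambda_{\min}<1$, the eigenvalues of $G$ have modulus greater than $1$. Since $a>a_*$, we have $|\det G|<2$. Each $G^q$ has distinct eigenvalues, and $h^\top$ annihilates none of its eigenvectors. So Lemma 4.1 applies with $d=n+1$. Choose $\varepsilon\in(0,1)$ with $\varepsilon(4D+2D^2)\le1$.

The ray from $\hat m$ in direction $p$ leaves the sensing ball at a point

$$b=\hat m+(1+f)p,\qquad |f|\le\varepsilon.$$

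The unit normal there is $\nu=b-m$, and $\|\nu-p\|\le2\varepsilon$. Put $k_j=k_0+j\bar n$ and

$$\zeta_j=\frac{(A^{k_j}\xi,\ f)}{\varepsilon s^j}.$$

Then $\zeta_{j+1}=G\zeta_j$ and $\|\zeta_0\|\le2$.

Run Bisect$(G,h)$. At step $j$, steer the nominal state to

$$\bar x_{k_j}=\hat m+p-\varepsilon s^j\,[\,I\ \ {-p}\,]\,\hat\zeta_j,$$

and pass $y_{k_j}$ to the algorithm. This gives

$$x_{k_j}-b=\varepsilon s^j\chi,\qquad \chi=[\,I\ \ {-p}\,](\zeta_j-\hat\zeta_j),\qquad p^\top\chi=h^\top\zeta_j-t_j.$$

If all earlier bits were admissible, Lemma 4.1 gives $\|\chi\|\le2D$. Moreover,

$$\frac{\|x_{k_j}-m\|^2-1}{2\varepsilon s^j}=(h^\top\zeta_j-t_j)+(\nu-p)^\top\chi+\frac{\varepsilon s^j}2\|\chi\|^2.$$

The last two terms have total modulus at most $4\varepsilon D+2\varepsilon D^2\le1$. So the new bit is admissible, and by induction all bits are.

Two configurations with the same measurements up to time $k_j$ have the same set $K_j$. Their initial states therefore satisfy $\|A^{k_j}(x_0-x_0')\|\le\varepsilon Ds^j$. As $A$ is diagonalizable, $\|A^{-k}\|\le C\lambda_{\min}^{-k}$, and so $\|x_0-x_0'\|\le Ca^{k_j}$. The sets $\hat X_0[k]$ are nested and bounded, which gives the claim at all other times. ∎

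For stable systems, the hypotheses of Lemma 4.2 can always be arranged.

**Lemma 4.3 (Initial sweep).** *Let $A$ be stable and $\varepsilon\in(0,1)$. For any priors, some strategy finds a point within $\varepsilon$ of $m$ in a number of steps that does not depend on the configuration.*

*Proof.* Wait until $\|A^k\xi\|\le\varepsilon/4$ for all $x_0\in X_0$ and all later $k$. Then move the nominal state through a finite $\varepsilon/4$-net of $M\oplus\mathcal B(0,1)$.

Suppose two configurations with landmarks $m\ne m'$ give the same measurements. Some net point lies within $\varepsilon/4$ of

$$m+\Bigl(1-\frac\varepsilon2\Bigr)\frac{m-m'}{\|m-m'\|}.$$

There the first configuration reports $1$, so the second does too. This forces $1-\varepsilon+\|m-m'\|\le1$. Hence any landmark consistent with the measurements is within $\varepsilon$ of the true one. ∎

## 5 Limits on Approaching the Sensing Boundary

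A measurement can separate two nearby states only if they are close to the sensing boundary. We therefore fix an arbitrary strategy and study the *clearance*

$$g_k(x_0,m)=\bigl|\,\|x_k-m\|-1\,\bigr|.$$

Lemma 5.1 shows that a very close approach is rarely made without many earlier close approaches. Lemma 5.2 shows that close approaches along an arithmetic progression cost $n+1$ small factors in volume. Theorem 5.3 combines these facts.

**Lemma 5.1 (Close approaches are not isolated).** *Let $0<\delta\le\Delta\le\frac12$, $T\in\mathbb N$ and $J\ge0$. The configurations with*

$$g_T\le\delta\qquad\text{and}\qquad\#\{k<T:g_k\le\Delta\}\le J$$

*form a set of volume at most $C\,2^J\delta/\Delta$, where $C$ depends only on the priors.*

*Proof.* Fix $x_0$ and cover $M$ by $O(\Delta^{-n})$ cubes of diameter $\Delta$. The histories produced by the landmarks in one cube form a binary tree.

Suppose the path of $m$ passes through a branching node at depth $k$. Then another landmark in the cube gives the same $x_k$ and a different $y_k$, so $g_k(x_0,m)\le\Delta$. Each landmark under consideration therefore passes through at most $J$ branching nodes before depth $T$. A fair random descent of the tree follows any such path with probability at least $2^{-J}$. Hence there are at most $2^J$ such paths.

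Each path fixes $x_T$. The condition $g_T\le\delta$ then confines $m$ to a spherical shell of thickness $2\delta$. By convexity, the area of a sphere inside a cube is at most the surface area of the cube. So the shell meets the cube in volume $O(\delta\Delta^{n-1})$. Sum over paths and cubes, and integrate over $x_0$. ∎

**Lemma 5.2 (Volume of repeated approaches).** *Let $F$ be nonresonant, with eigenvalues $\lambda_i$ and eigenvectors $v_i$, and let $L=2^n$. For arbitrary $w_0,\dots,w_{L-1}\in\mathbb R^n$, put $z_j=F^jx-m+w_j$. Let $0<\Delta\le\frac12$ and $0<\kappa\le1$. Let $\pi_1,\dots,\pi_n$ be positive numbers that agree on conjugate eigenvectors. Then the set $S$ of $(x,m)\in\mathbb R^{2n}$ satisfying*

$$\bigl|\,\|z_j\|-1\,\bigr|\le\Delta,\qquad\kappa\pi_i\le|v_i^\top z_j|\le\pi_i\qquad\text{for all }i,j \tag{5}$$

*has volume at most $C\kappa^{-N}\Delta^{n+1}$. Here $C$ depends only on $F$, and $N$ only on $n$.*

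The bound does not involve the $\pi_i$. A small $\pi_i$ makes the measurements insensitive to mode $i$. On a sphere, however, the normal determines the position, so a small $\pi_i$ also confines the configuration. The proof shows that these two effects cancel.

*Proof.* Assume $S\ne\emptyset$. Since $\|z_0\|\ge\frac12$ on $S$, we may relabel so that $\pi_1\ge c$. Write $\Pi=\pi_1\cdots\pi_n$.

*Step 1: rescaling.* The matrix $\sum_i\pi_i^{-2}\bar v_iv_i^\top$ is real and positive definite. Let $Q$ be its inverse square root. Then

$$\|Q^{-1}v\|^2=\sum_i\pi_i^{-2}|v_i^\top v|^2\quad(v\in\mathbb C^n),\qquad\det Q=C\,\Pi. \tag{6}$$

As $F-I$ is invertible, $\alpha=(Q^{-1}z_0,Q^{-1}z_1)$ is an affine coordinate system on $\mathbb R^{2n}$. On $S$ we have $\|\alpha\|\le\sqrt{2n}$, and

$$dx\,dm=C\,\Pi^2\,d\alpha. \tag{7}$$

The functions $\phi_j=\frac12(\|z_j\|^2-1)$ are quadratic in $\alpha$, and $|\phi_j|\le2\Delta$ on $S$.

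*Step 2: a large Jacobian minor.* Fix a point of $S$, and extend differentials linearly to complex directions. A displacement $(\dot z_0,\dot z_1)$ induces

$$\dot z_j=\dot z_0+(F^j-I)(F-I)^{-1}(\dot z_1-\dot z_0).$$

Let $\mu\in\{1,\lambda_i\}$. The displacement $(v_i,\mu v_i)$ gives $\dot z_j=\mu^jv_i$. For any $\ell$, the displacement $(v_\ell,\mu v_\ell)$ gives a bounded multiple of $v_\ell$.

Let $\tau\in(0,1]$, to be chosen below. Let $\tilde v_i$ be the orthogonal projection of $v_i$ onto the Hermitian orthogonal complement of

$$\operatorname{span}\{v_\ell:\pi_\ell<\tau\pi_i\}.$$

This span is closed under conjugation, so $v_\ell^\top\tilde v_i=0$ whenever $\pi_\ell<\tau\pi_i$. By (6), the direction

$$\omega_{i,\mu}=\pi_i\,(Q^{-1}\tilde v_i,\ \mu Q^{-1}\tilde v_i)$$

in $\alpha$-space has norm at most $C/\tau$. Also, $\tilde v_i-v_i$ is a combination, with bounded coefficients, of vectors $v_\ell$ that satisfy $|v_\ell^\top z_j|\le\tau\pi_i$. With $P_{ji}=v_i^\top z_j/\pi_i$, we obtain

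$$d\phi_j(\omega_{i,\mu})=\pi_i^2\bigl(\mu^jP_{ji}+O(\tau)\bigr).$$

Apply Proposition 2.3 to $F$ and $P$. Take $\tau=c'\kappa^{N_0}$, with $c'$ so small that the $O(\tau)$ errors reduce the selected minor by at most half. For the selected $n+1$ rows and directions,

$$\bigl|\det[d\phi_j(\omega_{i,\mu})]\bigr|\ge c\kappa^{N_0}\pi_1^2\,\Pi^2.$$

By the Cauchy–Binet formula, some minor of order $n+1$ of the real matrix $\partial\phi/\partial\alpha$ has modulus at least

$$\Gamma=c\,\kappa^{N_0}\tau^{n+1}\Pi^2=c\,\kappa^{N}\Pi^2,\qquad N=(n+2)N_0.$$

*Step 3: integration.* Partition $S$ into boundedly many pieces according to which minor is at least $\Gamma$. On one piece, fix the $n-1$ coordinates of $\alpha$ that the minor does not use. The selected functions $\phi_j$ map this slice of the piece into $[-2\Delta,2\Delta]^{n+1}$. By Bézout's bound, each value has at most $2^{n+1}$ preimages in it. The change-of-variables formula bounds the volume of the slice by $C\Delta^{n+1}/\Gamma$.

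The fixed coordinates range over a bounded set. Integrating over them and using (7) cancels $\Pi^2$ and proves the lemma. ∎

**Theorem 5.3 (Clearance bound).** *Let $A$ be nonresonant. Suppose the configurations in $X_0\times M$ produce at most $C\beta^k$ histories of length $k$, where $1\le\beta\le2$. Then, for almost every configuration,*

$$\inf_{k\ge0}\frac{g_k}{s^k}>0\qquad\text{whenever}\qquad0<s<\min\Bigl\{1,\ \bigl(|\det A|/\beta\bigr)^{1/(n+1)}\Bigr\}.$$

*Proof.* Write $z_k=x_k-m$. For fixed $x_0$ and a fixed history, the landmarks in $M$ with $g_k\le4^{-k}$ or $\min_i|v_i^\top z_k|\le4^{-k}$ have volume $O(4^{-k})$. There are at most $2^k$ histories. By the Borel–Cantelli lemma, after discarding a null set, these events occur only finitely often. We may likewise assume $g_k>0$ for all $k$.

Define

$$e=\limsup_{k\to\infty}\frac1k\log\frac1{g_k}\le2,\qquad e_*=\max\Bigl\{0,\ \frac{\log(\beta/|\det A|)}{n+1}\Bigr\}.$$

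It suffices to show that $e\le e_*$ almost everywhere. Suppose not. Then there is $e_0>e_*$ such that $\{|e-e_0|<\gamma\}$ has positive volume for every $\gamma>0$.

Let $N$ be the exponent in Lemma 5.2. Choose $\eta\in(0,\frac12)$ so that

$$\log\frac\beta{|\det A|}+\eta\Bigl(N+\bigl|\log|\det A|\bigr|\Bigr)<(n+1)(1-\eta)e_0. \tag{8}$$

Put

$$\gamma=\frac{\eta e_0}4,\qquad E=\{|e-e_0|<\gamma\},\qquad\delta_T=2^{-(e_0-\gamma)T},\qquad\Delta_T=2^{-(e_0-3\gamma)T}.$$

We show that $E$ is null.

*Step 1: many recent close approaches.* Every configuration in $E$ has $g_T\le\delta_T$ for infinitely many $T$. With $J=\gamma T$, the bound in Lemma 5.1 is $C2^{-\gamma T}$, which is summable. So for almost every configuration in $E$, there are infinitely many $T$ such that more than $\gamma T$ times $k<T$ satisfy $g_k\le\Delta_T$.

On $E$ we also have $g_k>2^{-(e_0+\gamma)k}$ for large $k$. Since $(e_0+\gamma)(1-\eta)\le e_0-3\gamma$ and $\Delta_T\to0$, all these times lie in $((1-\eta)T,T)$ once $T$ is large.

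*Step 2: a short progression.* Fix such a large $T$ and let $\kappa=2^{-\eta T}$. Give each of these times $k$ the color $(\pi_1,\dots,\pi_n)$ determined by

$$\pi_i\in\{2,2\kappa,2\kappa^2,\dots\},\qquad\kappa\pi_i<|v_i^\top z_k|\le\pi_i.$$

Conjugate eigenvectors receive equal $\pi_i$. Since $4^{-T}\le|v_i^\top z_k|\le2$, there are at most $(1+3/\eta)^n$ possible colors.

One color thus occurs at least $2\gamma'T$ times, where $\gamma'=\frac\gamma2(1+3/\eta)^{-n}$. Let $H=H(\gamma',2^n)$, which does not depend on $T$. Cover $[0,T)$ by at most $2T/H$ blocks of $H$ integers. Some block contains at least $\gamma'H$ times of that color. Hence that color contains a progression $k+jq$, $0\le j<2^n$, with $q\le H$.

*Step 3: counting.* Fix a history of length $T$, the integers $k$ and $q$, and the color. There are $O(T\beta^T)$ such choices. By (2), the pair $(A^kx_0,m)$ satisfies (5) with $F=A^q$, $\Delta=\Delta_T$ and fixed translations. Only finitely many matrices $F$ occur. By Lemma 5.2, each choice accounts for volume at most $C|\det A|^{-k}\kappa^{-N}\Delta_T^{n+1}$.

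We have $(1-\eta)T<k<T$ and $\Delta_T\le2^{-(1-\eta)e_0T}$. So the total volume over all choices is at most

$$C\,T\Bigl(\frac\beta{|\det A|}\Bigr)^T\,2^{\eta T(N+|\log|\det A||)}\,2^{-(n+1)(1-\eta)e_0T}.$$

By (8), this is summable in $T$. Almost every configuration in $E$ lies in infinitely many of these sets, so $E$ is null. This contradicts the choice of $e_0$. ∎

## 6 Combining the Bounds

**Theorem 6.1.** *Let $(A,B)$ be controllable with index $\bar n$. Let $A$ be nonresonant with $\lambda_{\min}<1$, and define $a_*$ by (3).*

**(a)** *Let $a_*<a<1$. Suppose that $A$ is stable, or that both priors have diameter at most a constant $\varepsilon_0(A,\bar n,a)>0$. Then there are a strategy and a constant $C$ such that*

$$\operatorname{diam}\hat X_0[k]\le Ca^k\qquad\text{for all }k\text{ and all configurations.}$$

**(b)** *Let $\bar n=1$. For all priors, every strategy and almost every configuration, the following hold.*

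- *If $a_*\le1$, then $\liminf_{k\to\infty}(\operatorname{diam}\hat X_0[k])^{1/k}\ge a_*$.*
- *If $a_*>1$, then a segment of positive length through $x_0$ lies in $\hat X_0[k]$ for all $k$.*

**(c)** *Let $\bar n>1$ and let $A$ be stable. Then any pair of priors has a common translate for which the conclusions of (b) hold.*

*Proof.* (a) If $A$ is stable, apply Lemma 4.3 and then Lemma 4.2 with $k_0$ large. For small priors, apply Lemma 4.2 directly with $k_0=\bar n$ and any $\hat m\in M$. This works for $\varepsilon_0=\varepsilon/\max(1,\|A^{\bar n}\|)$.

(b) Apply Theorem 5.3 with $\beta=2$. Fix a configuration at which its conclusion holds and $x_0$ is interior to $X_0$. For $0<s<\min(1,\sigma)$, we have $g_j\ge cs^j$ for all $j$.

Take an eigenvector whose eigenvalue has modulus $\lambda_{\min}$. Its real or imaginary part is a real vector $v\ne0$ with $\|A^jv\|\le\lambda_{\min}^j$. For a small constant $c'>0$, every $t$ with

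$$|t|\le c'\min\{1,\ s/\lambda_{\min}\}^k$$

satisfies $x_0+tv\in X_0$ and $\|tA^jv\|<g_j$ for all $j\le k$. By induction on $j$, the configurations $(x_0+tv,m)$ and $(x_0,m)$ receive the same inputs and give the same measurements up to time $k$. So $x_0+tv\in\hat X_0[k]$.

If $a_*>1$, we may choose $s>\lambda_{\min}$, and the segment does not shrink with $k$. If $a_*\le1$, then $\sigma<1$, and we let $s$ increase to $\sigma$.

(c) It suffices to verify the hypothesis of Theorem 5.3 with $\beta=2^{1/\bar n}$, since the proof of (b) then applies unchanged.

For $1\le j<\bar n$, the subspace $\mathcal R_j$ is proper and $I-A^j$ is invertible. So there is a vector $d$ with $(I-A^j)d\notin\mathcal R_j$ for all these $j$. Translate both priors by $td$.

If the tree of all histories branches at a node of depth $k$, some configuration with that history has $y_k=1$. Because $\sup_k\|A^k\|<\infty$, every configuration with that history then satisfies $\|x_k-td\|\le C$. This constant does not depend on $t$, $k$ or the strategy.

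Suppose one path branches at depths $k$ and $k+j$, with $1\le j<\bar n$. Then the vector $x_{k+j}-A^jx_k\in\mathcal R_j$ lies within a bounded distance of $t(I-A^j)d$. This is impossible for large $t$. Branchings along any path are therefore at least $\bar n$ steps apart, and there are at most $2^{\lceil k/\bar n\rceil}$ histories of length $k$. ∎

**Corollary 6.2.** *Let $(A,B)$ be controllable, with $A$ stable and nonresonant. Localization from every pair of priors is possible if $|\det A|<2^{1/\bar n}\lambda_{\min}^{n+1}$, and is not possible if $|\det A|>2^{1/\bar n}\lambda_{\min}^{n+1}$. In both cases, any two distinct configurations are distinguishable.*

*Proof.* Combine Theorem 6.1 with Proposition 3.1. ∎

## 7 Examples

Throughout this section, $B=I$.

*A planar family.* Let $A=\operatorname{diag}(0.6,\lambda)$ with $0<\lambda<1$ and $\lambda\ne0.6$. Localization is possible for $\sqrt{0.3}<\lambda<0.72$, and impossible for $\lambda<\sqrt{0.3}$ or $\lambda>0.72$. Raising $\lambda$ from $0.7$ to $0.9$ makes the system retain its initial state longer, yet it destroys localizability.

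*The scalar case, including equality.* Let $n=1$ and $A=\lambda\in(0,1)$. Theorem 6.1 rules out $\lambda<\frac12$. We show that every $\lambda\ge\frac12$ allows localization.

After a sweep, the agent can ask at time $k$ whether $\lambda^kx_0-m\le t$, for any $t$. Either the answer is already known, or it can be read at the right endpoint of the sensing interval.

Given $\alpha<\alpha'$, maintain numbers $m_-$ and $m_+$ such that $x_0\le\alpha$ implies $m\le m_+$, and $x_0\ge\alpha'$ implies $m\ge m_-$. Ask with

$$t=\lambda^k\,\frac{\alpha+\alpha'}2-\frac{m_-+m_+}2.$$

Either answer updates one of the two bounds, and the gap $\ell_k=m_+-m_-$ obeys

$$2^{k+1}\ell_{k+1}=2^k\ell_k-(2\lambda)^k(\alpha'-\alpha).$$

Since $2\lambda\ge1$, the gap reaches a value $\ell<0$ in finite time. Now wait until $|\lambda^kx_0|<|\ell|/2$ on $X_0$, and ask with $t=-(m_-+m_+)/2$. The answer excludes $x_0\le\alpha$ or excludes $x_0\ge\alpha'$. Repeating this test on the outer thirds of the current interval localizes $x_0$.

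*The shape of the sensor matters.* Replace the ball by the cube $\|x-m\|_\infty\le1$, and let $A$ be diagonal with entries in $[\frac12,1)$. Lemma 4.3 holds in any norm. Near the center of a facet, the measurement depends on one coordinate only, so the scalar test can be applied to the coordinates in turn. Thus $\operatorname{diag}(0.6,0.9)$ can be localized with a square sensor but not with a disc.

*Resonance can help.* Let $A=\operatorname{diag}(0.6,0.7,0.7)$. Here $a_*>1$, because $0.294>2(0.6)^4$. So localization is impossible for almost every nearby matrix. It is nevertheless possible for $A$ itself.

Fix a unit vector $p$ and a small $\varepsilon$. After a sweep, define $k_0$, $b$, $f$ and $\nu$ as in Lemma 4.2, and write

$$\frac{\nu^\top A^k\xi}{\nu^\top p}=0.6^k\psi_1+0.7^k\psi_2.$$

With $s=0.597$, Lemma 4.1 applies to $G=s^{-1}\operatorname{diag}(0.6,0.7,1)$ and $h=(1,1,-1)$. At time $k=k_0+j$, put

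$$\zeta_j=\frac{(0.6^k\psi_1,\ 0.7^k\psi_2,\ f)}{\varepsilon s^j},\qquad\bar x_k=\hat m+(1-\varepsilon s^jt_j)p.$$

Then

$$\|x_k-m\|^2-1=2(\nu^\top p)\,\varepsilon s^j(h^\top\zeta_j-t_j)+\|x_k-b\|^2.$$

If the earlier bits were admissible, then $\|x_k-b\|\le C\varepsilon\,0.7^j$. Since $0.7^2<s$, the new bit is admissible when $\varepsilon$ is small. Since $s<0.6$, finitely many steps determine $\psi_1+\psi_2=p^\top\xi+O(\varepsilon)$ to within $\varepsilon$. Repeating this for the three coordinate directions, with $\varepsilon\to0$, recovers $x_0$.

## 8 Conclusion

Instability is not needed for single-bit localization, but stable modes consume information. For nonresonant stable systems, the threshold for recovery from all bounded priors is $|\det A|=2^{1/\bar n}\lambda_{\min}^{n+1}$. Under full actuation, the same formula governs mixed spectra with small priors. Beyond the threshold, pairwise distinguishability does not give localization.

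Three cases remain open: equality in dimension $n\ge2$, the threshold for resonant matrices, and the threshold for an underactuated system with a prescribed landmark prior. Our model is noiseless, and we make no claim about the computational cost of exact volume bisection.

## A Proofs of Propositions

### A.1 Proof of Proposition 2.2

For each $q\ge1$, the expression $\det A\cdot\prod_{I\ne J}(\lambda_I^q-\lambda_J^q)$, taken over ordered pairs, is a symmetric polynomial in the eigenvalues. It is therefore a polynomial in the entries of $A$. It is nonzero at a diagonal matrix of distinct primes, so its zero set is null. Every matrix outside these countably many zero sets is nonresonant. ∎

### A.2 Proof of Proposition 2.3

First assume only that all $P_{ji}$ are nonzero. Let $P_i\in\mathbb C^L$ be the $i$th column of $P$, and set

$$\Lambda_i=\operatorname{diag}(\lambda_i^j)_{0\le j<L},\qquad E_i=\{P_i,\Lambda_iP_i\},\qquad V_J=\operatorname{span}\bigcup_{i\in J}E_i.$$

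We claim that

$$\dim V_J\ge|J|+1\qquad\text{for every nonempty }J. \tag{9}$$

Let $J$ be a minimal counterexample. Then $\dim V_J=|J|$. For $|J|=1$ this holds because $P_i\ne0$. For larger $J$ it follows by applying (9) to $J$ with one element removed. By Rado's theorem, the sets $E_i$, $i\in J$, have representatives that form a basis of $V_J$.

Taking determinants in $V_J$, define

$$\Phi(t)=\det\bigl(\Lambda_iP_i-t_iP_i\bigr)_{i\in J}=\sum_{I\subseteq J}c_I\prod_{i\in I}t_i.$$

The basis just found shows that some $c_I$ is nonzero.

At $t_i=\lambda_i^j$, all the vectors $\Lambda_iP_i-t_iP_i$ have zero $j$th coordinate. They lie in a proper subspace of $V_J$, because $P_{ji}\ne0$. Hence

$$\sum_{I\subseteq J}c_I\lambda_I^j=0\qquad(0\le j<2^n).$$

The numbers $\lambda_I$ are distinct, so this Vandermonde system forces every $c_I$ to vanish. This contradiction proves (9).

By (9), Rado's theorem applies to the list $E_1,E_1,E_2,\dots,E_n$. So one of the minors in the statement is nonzero.

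Now regard all these minors, over all choices of the $\mu_i$, as polynomials of degree $n+1$ in the $nL$ entries of $P$. We have shown that $\prod_{j,i}P_{ji}$ vanishes at their common zeros. By the effective Nullstellensatz, $(\prod_{j,i}P_{ji})^e$ is a polynomial combination of the minors, for some $e$ depending only on $n$. On the set where all $|P_{ji}|\le1$, the multipliers in this combination are bounded by a constant depending only on $A$. Hence some minor has modulus at least $c\kappa^{enL}$. ∎

### A.3 Proof of Proposition 3.1

Under a common input sequence, the offsets $x_k-m$ of two configurations differ by

$$A^k(x_0-x_0')-(m-m').$$

If this vanishes at both $k=\bar n$ and $k=\bar n+1$, then $A^{\bar n}(A-I)(x_0-x_0')=0$, and the configurations coincide. So for distinct configurations it is nonzero at some $k\ge\bar n$. At that time the inputs can translate both offsets by any common vector. Choose this vector so that one offset lies in the unit ball and the other does not. ∎
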